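# SUBPROBLEM DEPTH CONTROLS THE FINITE-TIME ERROR OF ANNEALING

Claude

*Autonomous unpublished manuscript*

Hajek's theorem uses the depth of a cost function to decide which cooling schedules converge, but it gives no useful bound as the problem grows. We consider single-variable Metropolis annealing for a Lipschitz cost of $n$ variables, each taking $q$ values and interacting with at most $\Delta$ others. We assume only that every subproblem with $m$ free variables and bounded external fields has depth at most $d(m)$. Let $\varphi(M)=\int_M^\infty d(u)u^{-2}du$ and $\kappa=\log(e\Delta^2q^2)$. If $\varphi$ is finite, an explicit schedule has expected error per variable at most $11\varphi(\log t/(5\kappa))$ after $t\ge e^{5\kappa}$ sweeps, whatever $n$ is. If $d(m)/m$ is nonincreasing, this bound is sharp up to a constant factor in the worst case over $q$ and $\Delta$, even for adaptive schedules. Annealing is then a polynomial-time additive approximation scheme for all problems obeying the depth bound if and only if $\varphi$ is finite. For a class closed under fixing variables, with $q$ and $\Delta$ fixed and $\varphi$ finite, the schedule $c/\log t$ converges uniformly in $n$ if and only if $c$ is at least the supremum of Hajek's depths over the class.

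## 1. Introduction.

Let $V:\{1,\dots,q\}^n\to\mathbb R\cup\{+\infty\}$ be a cost to be minimized, where $q\ge2$. The *states* are the points of $\mathcal S=\{V<\infty\}$, which is assumed nonempty, and $V^*$ is the minimum cost. Write $x\triangle y$ for the set of variables on which $x$ and $y$ differ, and $|x-y|$ for its size. States at distance one are *neighbors*. The unit of cost is chosen so that

$$|V(x)-V(y)|\le |x-y|\qquad (x,y\in\mathcal S). \tag{1.1}$$

Let $G$ be a graph on the variables, of maximum degree at most $\Delta\ge1$, such that $V$ is a sum of terms each depending only on a clique of $G$. Terms may take the value $+\infty$. This is no restriction, since we may take $G$ complete and $\Delta=n$. Let $r\in\{1,\dots,n\}$ bound the distance between any two states, with $r=n$ unless we say otherwise. Set

$$\kappa=\log(e\Delta^2q^2n/r),$$

so that $\kappa>2$. We call such a $V$ a *problem*.

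The algorithm runs in continuous time. At rate one, each variable proposes a uniformly chosen value, and the proposal is accepted by the Metropolis rule at temperature $T_t>0$. Thus the process $X_t$ jumps from $x$ to a neighbor $y$ at rate

$$Q_t(x,y)=q^{-1}\exp\big(-[V(y)-V(x)]^+/T_t\big).$$

One unit of time is a *sweep*, which contains $n$ proposals on average.

The *depth* of a cost $W$ on a set of states is the least $b\ge0$ such that from every state $x$ there is a path of neighbors to a global minimum along which $W\le W(x)+b$. It is infinite if there is no such $b$. On a connected set of states this is the constant $d^*$ of Hajek [5], because paths to lower states can be concatenated. Hajek proved that if $T_t$ decreases to zero, then $X_t$ converges in probability to the global minima exactly when $\int^\infty\exp(-d^*/T_t)\,dt=\infty$.

That theorem concerns one fixed problem. Its constants depend on the entire state space, and the paths in the definition of depth may be exponentially long. Hajek observed that maximum matching has depth at most one on every graph, and annealing does find nearly maximum matchings in polynomial time [12]. But the known proofs use the structure of augmenting paths. We ask whether small depth is by itself enough.

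The depth of $V$ alone is not enough (Example 4 below), so we also look at its subproblems. For $x\in\mathcal S$ and a set $B$ of variables, let $\mathcal S(x,B)=\{y\in\mathcal S: x\triangle y\subset B\}$. A *subproblem with free set $B$* is a cost of the form

$$W(y)=V(y)+\sum_{i\in B}f_i(y_i),\qquad y\in\mathcal S(x,B),$$

where the *fields* $f_i$ take values in $[0,2]$. A *profile* is a nondecreasing function $d:[1,\infty)\to[1,\infty)$. We say that $V$ *has profile $d$* if, for every $m$, all subproblems with $m$ free variables have depth at most $d(m)$. Define

$$\varphi(M)=\int_M^\infty\frac{d(u)}{u^2}\,du,\qquad M\ge1 .$$

Note that $\varphi(M)\ge d(M)/M\ge1/M$.

**THEOREM 1.** *Suppose that $V$ has profile $d$ and that $\varphi(1)<\infty$. Let*

$$M_t=\max\Big\{1,\frac{\log t}{5\kappa}\Big\},\qquad T_t=\frac{\varphi(M_t)}{\kappa}.$$

*Then, for every initial state and every $t>0$,*

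$$E\,V(X_t)-V^*\le 11\,r\,\varphi(M_t).$$

For a constant profile $d$ and $t\ge e^{5\kappa}$, the schedule is $T_t=5d/\log t$ and the error is at most $55\kappa dr/\log t$. For fixed $q$ and $\Delta$ and any profile with $\varphi(1)<\infty$, a given error per variable is reached with a number of proposals linear in $n$.

The next theorem identifies the schedules that work uniformly in the size of the problem. Annealing *converges uniformly* on a class $\mathcal F$ if $(E\,V(X_t)-V^*)/n\to0$ uniformly over $V\in\mathcal F$ and over initial states.

**THEOREM 2.** *Let $\mathcal F$ be a class of problems that is closed under fixing variables, with common $q$ and $\Delta$ and a common profile satisfying $\varphi(1)<\infty$. Let $d^*\le\infty$ be the supremum of the depths of its members. Suppose that $T_t$ is nonincreasing and tends to zero.*

(a) *If $\int_0^\infty T_te^{-b/T_t}dt=\infty$ for every finite $b\le d^*$, annealing converges uniformly on $\mathcal F$.*

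(b) *If annealing converges uniformly on $\mathcal F$, then*

$$\int_0^\infty e^{-b/T_t}\,dt=\infty\quad\text{for every } b<d^*. \tag{1.2}$$

(c) *The schedule $T_t=c/\log(t+2)$ converges uniformly if and only if $c\ge d^*$.*

(d) *If $d^*>0$ and no subproblem, with fields, has depth greater than $d^*$, then (1.2) is necessary and sufficient for uniform convergence.*

For the lower bounds we allow *adaptive* schedules, in which $T_t$ is any positive predictable process. Such a schedule may reheat, and may use full knowledge of $V$ and of the past. We also credit the algorithm with the best state it has seen, by setting

$$\operatorname{err}(t)=\frac1n\Big(E\min_{s\le t}V(X_s)-V^*\Big).$$

**THEOREM 3.** *Let $d$ be a profile with $d(m)/m$ nonincreasing, and let $X_0$ be uniformly random.*

(a) *For every integer $M\ge1$ and all sufficiently large $n$, there is a problem with profile $d$, $q=4n^2$ and $\Delta=n$ on which every adaptive schedule satisfies*

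$$\operatorname{err}(t)\ge\tfrac1{64}\min\{1,\varphi(M)\}\quad\text{for } t\le(2n)^M.$$

*Here $\varphi(M)$ may be infinite, and $(2n)^M\ge e^{\kappa M/6}$.*

(b) *There are absolute constants $q$, $\Delta$ and $c>0$ with the following property. For every $t\ge3$ there are problems with profile $d$ and arbitrarily large $n$ on which every adaptive schedule satisfies*

$$\operatorname{err}(t)\ge c\min\{1,\ d(\log t)/\log t\}.$$

(c) (From (a) and Theorem 1.) *The condition*

$$\int_1^\infty\frac{d(u)}{u^2}\,du<\infty \tag{1.3}$$

*is necessary and sufficient for the following: for each $\varepsilon>0$ there is a $C$ such that, on every problem with profile $d$, some schedule has $\operatorname{err}((nq)^C)\le\varepsilon$.*

REMARKS. (1) The function $M\varphi(M)=\int_1^\infty d(Mv)v^{-2}dv$ is nondecreasing. Hence Theorem 3(a) matches Theorem 1 up to an absolute factor.

If $d(m)/m^\alpha$ is nonincreasing for some $\alpha<1$, then $\varphi(M)\le d(M)/((1-\alpha)M)$, and Theorem 3(b) matches Theorem 1 with $q$ and $\Delta$ bounded. The optimal worst-case error per variable is then of order $d(\log t)/\log t$, and it is attained with a temperature of the same order. In other words, one uses Hajek's schedule with the depth of subproblems having about $\log t$ variables.

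Hajek [5, Remarks 3 and 4] asked about the best state visited and about state-dependent schedules. In these worst cases, neither gains more than a constant factor.

(2) Holley and Stroock [7] and Catoni [1] obtained sharp exponents for a fixed problem, with prefactors that depend on the state space. Polynomial-time guarantees have been proved for particular structures. Sasaki and Hajek [12] and Jerrum and Sinclair [8] treated matchings, and Chen, Mikulincer, Reichman and Wein [2] treated independent sets in forests. The papers [2] and [12] also give lower bounds for adaptive schedules.

The closest work is that of Skachkov and Dorn [14]. They show that the Metropolis process is an efficient approximation scheme for a range of induced-subgraph problems on minor-free graphs, and their bound involves the temporary loss along improving paths. They obtain these paths from a separator decomposition of the graph. We assume no decomposition and no short improving paths: their existence is deduced from depth in §3. On the other hand, their exponent does not depend on the degree, and Theorem 1 does not recover this.

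(3) Several of our tools are borrowed. The free energy argument goes back to Holley [6], and Miclo [11] used free energy to study annealing. Liu, Mohanty, Raghavendra, Rajaraman and Wu [10] showed how small dissipation yields optimization guarantees without mixing. The path estimate in §4 is of the type in [3] and [14, §2]. The complementary path in Lemma 6.1 comes from [8], and the summation over scales in §3 resembles recursive separation [9]. The new ingredient in the upper bounds is Theorem 5.

(4) The hypothesis of Theorem 2(d) holds whenever $d^*=\infty$. It also holds if $d^*>0$ and $\mathcal F$ consists of finite-valued, $\frac12$-Lipschitz interactions of binary variables, each taken with all linear terms having coefficients in $[-\frac12,\frac12]$. Indeed, a variable with a larger coefficient can be moved downhill to its preferred value and then fixed.

(5) We use symmetric proposals, whereas [5] needs only weak reversibility. We do not know whether the factor $T_t$ in Theorem 2(a) can be removed in general. Nor do we know whether (1.3) remains necessary when $q$ and $\Delta$ are bounded.

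EXAMPLES. The claims about depth made here are verified in §7.

(1) Maximum weight matching, with weights in $[0,1]$, has the constant profile $6$. Let $\nu$ be the largest size of a matching and $\Delta_0\ge2$ the maximum degree of the graph. With $r=\min\{n,2\nu\}$ we have $\kappa=O(\log\Delta_0)$, so the error is at most $\varepsilon\nu$ after $\Delta_0^{O(1/\varepsilon)}$ sweeps. With unit weights and bounded degree, $d^*=1$ by [5, Example 2], so $c/\log(t+2)$ converges uniformly exactly when $c\ge1$.

(2) The common independent sets of two arbitrary matroids, with weights in $[0,1]$, also have profile $6$. Here there is no useful interaction graph. If $\nu$ is the largest feasible size, the error is at most $\varepsilon\nu$ after $n^{O(1/\varepsilon)}$ sweeps.

(3) Consider bounded pair interactions on a bounded-degree graph whose $m$-vertex subgraphs have balanced separators of size $O(m^\alpha)$, where $0<\alpha<1$. The profile is $O(m^\alpha)$, so the error per variable is $O((\log t)^{\alpha-1})$. Planar graphs have $\alpha=1/2$.

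(4) The fields cannot be omitted from the definition of a profile. Let $q=3$, let $n$ be even, and call a variable *on* if its value is $1$. Allow only states in which the variables that are on form an initial segment. Let $V=-(Y-n/2)^+$, where $Y$ is the length of that segment. Here $\Delta=2$, and every subproblem without fields has depth zero. Yet from $Y=0$, under any adaptive schedule, the cost changes by time $t$ with probability at most $t2^{-n/2}$.

Section 2 states a bound for arbitrary monotone schedules. Its two ingredients are proved in §§3 and 4. The first concerns only the cost function, and the second concerns a single temperature. They are combined in §5, where Theorems 1 and 2 follow. Theorem 3 is proved in §6.

## 2. A bound for arbitrary cooling schedules.

Throughout §§2–5, $V$ has a profile $d$ with $\varphi(1)<\infty$. It follows that $\mathcal S$ is connected: if $y$ minimizes $V$, then $y$ is the only minimum of $V(z)+|z-y|$, so it can be reached from every state.

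Fix $M\ge1$, $\eta\in[0,1]$ and $b\ge0$ with the following property.

*Property B*: Every subproblem with at most $M$ free variables and with fields in $[0,\eta]$ has depth at most $b+\eta$.

The choice $\eta=0$, $b=d(M)$ is always available.

**THEOREM 4.** *Assume Property B, and let $T_t$ be nonincreasing. For every initial state and $0<s<t$,*

$$\frac{E\,V(X_t)-V^*}{r}\le 4\varphi(M)+\eta+3\kappa T_s+\frac{e^{2\kappa M}(1+\kappa T_s)}{4\int_s^tT_ue^{-b/T_u}\,du}.$$

## 3. How shallow cups drain.

The *gain* available at $x$ in a set $B$ of variables is

$$g(x,B)=V(x)-\min\{V(y):y\in\mathcal S(x,B)\}.$$

Let $\mathcal B$ be the family of nonempty sets of at most $M$ variables that are connected in $G$. The *local gain* at variable $i$ is

$$g_i(x)=\max\{g(x,B)/|B| : i\in B\in\mathcal B\}.$$

By (1.1), $0\le g_i(x)\le1$. The next theorem shows that local gains account for almost all of the gap between $x$ and any other state.

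**THEOREM 5.** *For all $x,y\in\mathcal S$,*

$$V(x)-V(y)\le\sum_{i\in x\triangle y}\big(g_i(x)+4\varphi(M)\big).$$

The proof uses fields twice. One field cancels all small improvements at $x$. A second, proportional to the distance from $x$, would turn any remaining large improvement into a deep cup.

Fix $x$ and define

$$U(z)=V(z)-V(x)+\sum_{i\in x\triangle z}g_i(x),\qquad z\in\mathcal S.$$

For integers $k\ge1$, let $\gamma_k$ be the least $\gamma\ge0$ such that $U(z)\ge-\gamma|z-x|$ whenever $|z-x|\le k$. By (1.1), $\gamma_k\le1$.

**LEMMA 3.1.** *If $k\le M$ then $\gamma_k=0$.*

PROOF. Let $|z-x|\le M$, and let $B_1,\dots,B_p$ be the components of $x\triangle z$ in $G$. Let $z^j$ agree with $z$ on $B_j$ and with $x$ elsewhere. A clique meets at most one $B_j$. So each term of $V$ has the same value at $z^j$ as at one of $x$ and $z$, which shows that $z^j\in\mathcal S$. For the same reason,

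$$V(z)-V(x)=\sum_j\big(V(z^j)-V(x)\big)\ge-\sum_jg(x,B_j).$$

Each $B_j$ belongs to $\mathcal B$, so $g(x,B_j)\le\sum_{i\in B_j}g_i(x)$. Hence $U(z)\ge0$. ∎

**LEMMA 3.2.** *For every $k\ge1$, $\gamma_{2k}\le\gamma_k+d(2k)/k$.*

PROOF. We may assume that $\gamma_k<\gamma_{2k}$. Take $\theta\in(\gamma_k,\gamma_{2k})$ and put $W(z)=U(z)+\theta|z-x|$. There is a state $y$ with $|y-x|\le2k$ and $W(y)<0$.

Up to an additive constant, the restriction of $W$ to $\mathcal S(x,x\triangle y)$ is a subproblem. Its field at variable $i$ is $0$ on the value $x_i$ and $g_i(x)+\theta\le2$ on the other values. Since $W(x)=0$, there is a path from $x$ to a minimum of this subproblem along which $W\le d(2k)$.

The path ends at a state where $W<0$. Since $\theta>\gamma_k$, that state is at distance greater than $k$ from $x$. The path therefore contains a state $z$ with $|z-x|=k$, and

$$(\theta-\gamma_k)k\le W(z)\le d(2k).$$

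Let $\theta$ increase to $\gamma_{2k}$. ∎

PROOF OF THEOREM 5. Let $k_j=2^j\lfloor M\rfloor$. Since $d$ is nondecreasing, the two lemmas give

$$\gamma_n\le\sum_{j\ge0}\frac{d(2k_j)}{k_j}\le4\sum_{j\ge0}\int_{2k_j}^{4k_j}\frac{d(u)}{u^2}\,du\le4\varphi(M),$$

where we used $2\lfloor M\rfloor\ge M$. Thus $U(y)\ge-4\varphi(M)|y-x|$, which is the assertion. ∎

## 4. Upper bound on local gains.

Fix a temperature $T$, with jump rates $Q$, and a probability distribution $\mu$ on $\mathcal S$. For a pair of neighbors $e=\{y,z\}$, set

$$\mathcal E_e=\Big(\sqrt{\mu(y)Q(y,z)}-\sqrt{\mu(z)Q(z,y)}\Big)^2.$$

Let $\mathcal E^{(i)}$ be the sum of $\mathcal E_e$ over the pairs that differ in variable $i$, and let $\mathcal E=\sum_i\mathcal E^{(i)}$.

**THEOREM 6.** *Under Property B,*

$$E_\mu\sum_{i=1}^n(g_i-\eta-\kappa T)^+\le 2rT+e^{2\kappa M+b/T}\,\mathcal E .$$

**LEMMA 4.1.** *If $B\in\mathcal B$, $|B|=k$ and $\theta\ge0$, then*

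$$\mu\{x: g(x,B)>(\eta+\theta)k\}\le2q^ke^{-\theta k/T}+2q^{2k+1}e^{b/T}\sum_{j\in B}\mathcal E^{(j)}.$$

PROOF. Suppose $g(x,B)>(\eta+\theta)k$. Apply Property B to the cost $V(z)+\eta|z-x|$ on $\mathcal S(x,B)$. We obtain a path $\Gamma_x$ from $x$ to a minimum $x'$ of this cost, along which $V\le V(x)+b$. After erasing loops, the path has at most $q^k$ steps. Also,

$$V(x')\le V(x)-g(x,B)+\eta k\le V(x)-\theta k.$$

Put $\psi(y)=(\mu(y)e^{V(y)/T})^{1/2}$. For $e=\{y,z\}$,

$$\mathcal E_e=q^{-1}e^{-\max\{V(y),V(z)\}/T}(\psi(y)-\psi(z))^2 .$$

The Cauchy–Schwarz inequality along $\Gamma_x$ gives

$$\psi(x)^2\le2\psi(x')^2+2q^{k+1}e^{(V(x)+b)/T}\sum_{e\in\Gamma_x}\mathcal E_e .$$

Multiplying by $e^{-V(x)/T}$, we get

$$\mu(x)\le2e^{-\theta k/T}\mu(x')+2q^{k+1}e^{b/T}\sum_{e\in\Gamma_x}\mathcal E_e .$$

Now sum over $x$. The endpoint $x'$, or any one step of $\Gamma_x$, determines $x$ outside $B$. So each endpoint and each step is counted at most $q^k$ times. ∎

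PROOF OF THEOREM 6. A connected set of $k$ vertices containing a given vertex is the range of a walk of length $2(k-1)$ from that vertex. There are therefore at most $\Delta^{2k}$ such sets. Put $a=\Delta^2q^2$, so that $e^\kappa=ean/r$. Lemma 4.1 and a union bound give

$$\sum_i\mu\{g_i>\eta+\theta\}\le2n\sum_{k\ge1}(ae^{-\theta/T})^k+2qe^{b/T}\mathcal E\sum_{1\le k\le M}ka^k. \tag{4.1}$$

For $\theta\ge\kappa T$ we have $ae^{-\theta/T}=\frac{r}{en}e^{-(\theta-\kappa T)/T}\le1/e$. The first term of (4.1) is then at most $2re^{-(\theta-\kappa T)/T}$.

Since $\sum_{k\ge1}ke^{-k}<1$, the last sum in (4.1) is at most $(ea)^M\le e^{\kappa M}$. Since $2q\le e^{\kappa M}$, the second term is at most $e^{2\kappa M+b/T}\mathcal E$.

The left side of (4.1) vanishes for $\theta\ge1$. Integrating it over $\theta\ge\kappa T$ proves the theorem. ∎

## 5. Proof of Theorems 4, 1 and 2.

**5.1.** *Free energy and the proof of Theorem 4.* Let $\mu_t$ be the law of $X_t$ and $H_t$ its entropy. Let $\mathcal E_t$ be the quantity $\mathcal E$ for $\mu_t$ and $T_t$. Since $|\mathcal S|\le(enq/r)^r$, we have $0\le H_t\le\kappa r$. Define

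$$F_t=E\,V(X_t)-V^*+T_t(\kappa r-H_t).$$

**LEMMA 5.1.** *For $0<s<t$, $\ F_t+4\int_s^tT_u\mathcal E_u\,du\le F_s$.*

PROOF. On $[s,t]$ the probabilities $\mu_u(x)$ are Lipschitz in $u$. They are positive because $\mathcal S$ is connected. Put $J(x,y)=\mu_u(x)Q_u(x,y)$. For neighbors $x$ and $y$,

$$\frac{J(x,y)}{J(y,x)}=\frac{\mu_u(x)e^{V(x)/T_u}}{\mu_u(y)e^{V(y)/T_u}}.$$

The forward equation therefore gives, for almost every $u$,

$$\frac{d}{du}E\,V(X_u)-T_u\frac{dH_u}{du}=-T_u\sum_{\{x,y\}}\big(J(x,y)-J(y,x)\big)\log\frac{J(x,y)}{J(y,x)}\le-4T_u\mathcal E_u .$$

Here we used $(\alpha-\beta)\log(\alpha/\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$. The remaining contribution to $F_t-F_s$ is the Stieltjes integral $\int(\kappa r-H_u)\,dT_u$, which is nonpositive. ∎

Take $y$ optimal in Theorem 5. Since $|x-y|\le r$,

$$V(x)-V^*\le r\big(4\varphi(M)+\eta+\kappa T_u\big)+\sum_i\big(g_i(x)-\eta-\kappa T_u\big)^+ .$$

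Average over $\mu_u$, apply Theorem 6, and recall that $\kappa>2$. For $s\le u\le t$ we obtain

$$E\,V(X_t)-V^*\le F_t\le F_u\le r\big(4\varphi(M)+\eta+3\kappa T_s\big)+e^{2\kappa M+b/T_u}\mathcal E_u .$$

Multiply by $T_ue^{-b/T_u}$ and integrate over $[s,t]$. By Lemma 5.1 and (1.1),

$$4\int_s^tT_u\mathcal E_u\,du\le F_s\le r(1+\kappa T_s).$$

Theorem 4 follows. ∎

**5.2.** *Proof of Theorem 1.* Write $M=M_t$. If $\varphi(M)\ge1$, the claim follows from (1.1). Otherwise $M>1$ and $t=e^{5\kappa M}$. We apply Theorem 4 with $s=t/2$, $\eta=0$ and $b=d(M)$.

Since $M_s\ge M/2$ and $u\varphi(u)$ is nondecreasing, $\kappa T_s\le2\varphi(M)\le2$. For $u\le t$ we have $T_u\ge d(M)/(\kappa M)\ge1/(\kappa M)$, so

$$T_ue^{-b/T_u}\ge\frac{e^{-\kappa M}}{\kappa M}\ge e^{-2\kappa M}.$$

The last term in Theorem 4 is thus at most $\frac32e^{-\kappa M}\le1/M\le\varphi(M)$. The whole bound is at most $(4+6+1)\varphi(M)$. ∎

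**5.3.** *Proof of Theorem 2.* Here $r=n$, so $\kappa$ is constant on $\mathcal F$.

For (a), note that subproblems without fields are members of $\mathcal F$. So Property B holds throughout $\mathcal F$ with $\eta=0$ and $b=\min\{d^*,d(M)\}$. In Theorem 4 let $t\to\infty$, then $s\to\infty$, and then $M\to\infty$.

For (b), suppose that the integral in (1.2) is finite for some $b<d^*$. Choose $V\in\mathcal F$ of depth greater than $b$. Its state space is connected and its neighbor relation is symmetric. The continuous-time form of Hajek's theorem [5, Theorem 2(c)], quoted in §1, shows that $P[V(X_t)=V^*]$ does not tend to one. Hence $E\,V(X_t)$ does not tend to $V^*$.

Part (c) follows from (a) and (b), since $\int^\infty t^{-b/c}(\log t)^{-1}dt=\infty$ for $b\le c$, while $\int^\infty t^{-b/c}dt<\infty$ for $b>c$.

For (d), assume (1.2). The inequality $T\ge\delta e^{-\delta/T}$, valid for all $\delta>0$, shows that $\int_0^\infty T_te^{-b/T_t}dt=\infty$ for every $b<d^*$. If $d^*=\infty$, apply (a). Otherwise take $0<\eta<\min\{1,d^*\}$. By the hypothesis of (d), Property B holds with $b=d^*-\eta$. Take limits as in (a), and then let $\eta\to0$. ∎

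## 6. Proof of Theorem 3.

**6.1.** *Two lemmas.* The first lemma bounds depth in a way that is insensitive to fields. Let $V$ be finite everywhere. Consider a subproblem $W$, one of its states $x$, and one of its minima $y$, and put the free variables in some order. Let $z^j$ agree with $y$ on the first $j$ free variables and with $x$ elsewhere. Let $\bar z^j$ be defined in the same way with $x$ and $y$ exchanged.

**LEMMA 6.1.** $\ W(z^j)-W(x)\le V(z^j)+V(\bar z^j)-V(x)-V(y)$.

PROOF. Add $W(\bar z^j)-W(y)\ge0$ to the left side. The fields then cancel. ∎

Suppose in particular that $V$ is a sum of one-variable terms and of pair terms with values in $[0,\lambda]$. Then all terms on the right cancel, except those joining the first $j$ free variables to the other free variables. Consequently,

$$\text{depth}\le2\lambda\max_j\#\{\text{edges from the first } j \text{ free variables to the other free variables}\}. \tag{6.1}$$

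**LEMMA 6.2.** *Let $Y_t$ be an integer-valued process with jumps $\pm1$ and bounded predictable intensities $a_t^\pm$. Let $\alpha<\omega$ be integers and let $0<p<1$. Suppose that $Y_0\le\alpha$, that $a_t^+\le R$ when $Y_{t-}=\alpha$, and that $a_t^+\le pa_t^-$ when $\alpha<Y_{t-}<\omega$. Then $Y$ reaches $\omega$ by time $t$ with probability at most $Rtp^{\omega-\alpha-1}$.*

PROOF. Let $\chi(k)=\sum_{0\le j<k-\alpha}p^{-j}$, an empty sum being zero. Until $Y$ reaches $\omega$, the drift of $\chi(Y_t)$ is at most $R$ at $\alpha$ and is nonpositive elsewhere. Stop the process at $\omega$, take expectations, and use $\chi(\omega)\ge p^{-(\omega-\alpha-1)}$. ∎

From now on a variable is *on* if its value is $1$, and *off* otherwise.

**6.2.** *Proof of parts (a) and (c).* Put $m_j=2^jM$ and

$$w_0=\frac{d(m_0)}{m_0},\qquad w_j=\frac{d(m_j)-d(m_{j-1})}{m_j}\quad(j\ge1).$$

Summation by parts and the monotonicity of $d(u)/u$ give

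$$\sum_{j=0}^Jw_j\ge\frac12\sum_{j=0}^J\frac{d(m_j)}{m_j}\ge\frac12\int_M^{m_{J+1}}\frac{d(u)}{u^2}\,du .$$

Choose $J$ so that $w=\sum_{j\le J}w_j\ge\frac14\min\{1,\varphi(M)\}$, and let $n\ge2m_J$. Let $Y(x)$ count the variables that are on, and define

$$V(x)=-\lambda\sum_{j=0}^Jw_j\,(Y(x)-m_j)^+,\qquad\lambda=\frac1{4\max\{1,w\}}.$$

Then (1.1) holds, $V=0$ when $Y\le M$, and

$$V^*\le-\lambda wn/2\le-\tfrac n{32}\min\{1,\varphi(M)\}.$$

We check the profile with Lemma 6.1. In a subproblem with $m$ free variables, $Y$ stays in an interval $I$ of length $m$. Linear functions of $Y$ cancel on the right side of the lemma. Therefore the $j$th term of $V$ contributes nothing unless $m_j\in I$. If $m_j\in I$, we may replace $(Y-m_j)^+$ by $(m_j-Y)^+$, and the contribution is at most $2\lambda w_j\min\{m_j,m\}$.

The sum of $w_jm_j$ over $m_j\le m$ telescopes and is at most $d(m)$. At most one $m_j>m$ lies in $I$, and for it $w_jm\le m\,d(m_j)/m_j\le d(m)$. So the depth is at most $4\lambda d(m)\le d(m)$.

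Whatever the temperature, $Y$ increases at rate at most $n/q=1/(4n)$. When $1\le Y\le M$ it decreases at rate at least $1/2$, since these moves do not change $V$. Also $P[Y(X_0)>0]\le1/(4n)$. Apply Lemma 6.2 with $\alpha=0$, $\omega=M+1$, $p=1/(2n)$ and $R=1/(4n)$. With probability at least $1/2$, the cost remains zero until time $(2n)^M$. Finally, $e^\kappa=16en^6\le(2n)^6$. This proves (a).

If (1.3) holds, choose $M$ with $11\varphi(M)\le\varepsilon$. Theorem 1 with $\Delta=n$ gives error at most $\varepsilon$ by time $(en^2q^2)^{5M}$. If (1.3) fails, part (a) gives error at least $1/64$ at time $(nq)^{M/3}\le(2n)^M$, and $M$ is arbitrary. This proves (c). ∎

**6.3.** *Proof of part (b).* Let $D=2048$ and $q=44D$. By Friedman's theorem [4], there is an $N_0\ge2$ such that for every $N\ge N_0$ some $D$-regular graph on $N$ vertices has second eigenvalue at most $2\sqrt{D-1}+1<D/16$. If a set $A$ of at most $N/16$ vertices spans $e(A)$ edges of this graph, then

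$$2e(A)\le\Big(\frac{D|A|}N+\frac D{16}\Big)|A|\le\frac{D|A|}8. \tag{6.2}$$

Set $M=\log t$, $N=\max\{N_0,\lceil d(M)\rceil\}$ and $L=\lceil M/d(M)\rceil$. Then $NL\ge\log t$. Call the $N$ vertices *hubs*, and subdivide each edge by a *wire* of $L$ new vertices. The resulting graph has $n_0\le DNL$ vertices. Let $G$ consist of any number of disjoint copies of it, and define

$$V=\lambda\big(\#\{\text{edges with exactly one end on}\}-\#\{\text{hubs that are on}\}\big),\qquad\lambda=\frac1{2(DN_0+1)}.$$

Condition (1.1) holds, and each copy has minimum cost $-\lambda N$.

*The profile.* A connected set of at most $m$ vertices contains at most $\min\{N,1+m/L\}$ hubs. This number is at most $N_0d(m)$: for $m\le M$ use $m/L\le m\,d(M)/M\le d(m)$, and for $m>M$ use $N\le N_0d(M)$.

Order the free variables one connected component at a time. Within a component, list the hubs first and then run along each wire segment in turn. Every cut in (6.1) has at most $DN_0d(m)+1$ edges. Hence $V$ has profile $d$.

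*The cost of a small set.* Fix one copy. Let $Z$ be its set of vertices that are on, and let $A$ be the set of hubs in $Z$. Suppose that $|Z|\le2NL$. There are $D|A|$ pairs consisting of a hub in $A$ and an incident wire. Call such a pair *full* if the whole wire and the hub at its other end are on. Then

$$\#\{\text{full pairs}\}\le D|A|/8. \tag{6.3}$$

For $|A|\le N/16$ this follows from (6.2). For larger $A$, the number of full pairs is at most $2|Z|/L\le4N\le D|A|/8$.

For each pair that is not full, walk from its hub along its wire to the first vertex that is off. The last edge crossed has exactly one end on, and different pairs give different edges. There are at least $7D|A|/8\ge|A|$ such edges. So the cost of the copy is nonnegative.

*The drift of a small set.* Call a vertex of $Z$ *loose* if it is a wire vertex with a neighbor that is off, or a hub with at least $3D/4$ neighbors that are off. Switching off a loose vertex does not increase $V$. Let $\ell_h$ and $\ell_w$ count the loose hubs and the loose wire vertices, and let $\ell=\ell_h+\ell_w$.

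A hub of $A$ that is not loose has more than $D/4$ wires whose first vertex is on. Each of these pairs is full or leads to a loose wire vertex, and different pairs lead to different ones. By (6.3),

$$(|A|-\ell_h)D/4\le D|A|/8+\ell_w,\qquad\text{so}\qquad|A|\le2\ell.$$

It follows that at most $D|A|+2\ell\le(2D+2)\ell$ vertices outside $Z$ are adjacent to $Z$. Switching on any other vertex costs at least $2\lambda$. Switching off a wire vertex costs at most $2\lambda$.

Let $\xi=e^{-2\lambda/T}$, where $T$ is the current temperature. Let $\ell'$ count the wire vertices of $Z$ that are not loose. The rates at which $|Z|$ increases and decreases satisfy

$$a^+\le q^{-1}\big((2D+2)\ell+n_0\xi\big),\qquad a^-\ge\tfrac12(\ell+\xi\ell').$$

Since $|Z|\le|A|+\ell+\ell'\le3\ell+\ell'$, we have $\xi|Z|\le6a^-$. If also $|Z|\ge NL$, then $n_0\le D|Z|$, and so

$$a^+\le q^{-1}(4D+4+6D)\,a^-\le a^-/4 .$$

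This holds at every temperature.

*Conclusion.* By Markov's inequality, $|Z|\le NL$ at time zero except with probability $1/44$. Apply Lemma 6.2 with $\alpha=NL$, $\omega=2NL+1$, $p=1/4$ and $R=NL/44$. Starting from $|Z|\le NL$, the probability that $|Z|$ exceeds $2NL$ by time $t$ is at most $NL(e/4)^{NL}/44\le1/44$.

Thus each copy, with probability at least $1/2$, stays at least $\lambda N$ above its minimum throughout $[0,t]$. No independence between the copies is needed to conclude that

$$\operatorname{err}(t)\ge\frac{\lambda N}{2n_0}\ge\frac{\lambda}{2DL}\ge\frac\lambda{4D}\min\Big\{1,\frac{d(M)}M\Big\}.\qquad∎$$

## 7. Depth of the examples.

**7.1.** *Matchings and matroid intersection.* In Examples 1 and 2, $V$ is minus the weight of a feasible set. A subproblem is a problem of the same kind with weights $w$ in $[-2,3]$. Let $I$ be feasible and not optimal.

We claim that there is a cyclic sequence $b_1,a_1,\dots,b_p,a_p$, with $b_j\in I$ and $a_j\notin I$, that has the following two properties. Dummy elements of weight zero are allowed.

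- Exchanging all the $b_j$ for all the $a_j$ gives a feasible set of greater weight.
- For every cyclic shift of the indices and every $j<p$, the set $I_j=I-\{b_1,\dots,b_{j+1}\}+\{a_1,\dots,a_j\}$ is feasible.

Given the claim, shift the indices so that all partial sums of $w(a_j)-w(b_j)$ are nonnegative. Delete $b_1$. Then, for each $j$ in turn, delete $b_{j+1}$ if $j<p$ and add $a_j$. All the sets visited are feasible, and the weight never falls below $w(I)-6$. Repeating this until an optimum is reached shows that the depth is at most $6$.

For matchings, take a component of positive gain in the symmetric difference of $I$ and an optimal matching. If it is a path, close it up with dummy elements.

For matroids, add $n$ free dummy elements and truncate both matroids to rank $n$, so that $I$ extends to a common base. We denote this base by $I$ as well. Draw an arc $b\to a$ if $I-b+a$ is a base of the first matroid, and an arc $a\to b$ if it is a base of the second. We use two standard facts [13, Chapter 39]. The single exchanges at a base contain a perfect matching on its symmetric difference with any other base. Conversely, an exchange whose elements admit exactly one such perfect matching produces a base.

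The first fact gives a directed cycle of positive gain. Choose such a cycle $C$ with the fewest vertices. As in [13, Chapter 41], its arcs in each direction form the only perfect matching in that direction on its vertices. Indeed, suppose there were a second matching in one direction. Take it together with $C$ and another copy of the arcs of $C$ in the opposite direction. These arcs cover each vertex twice, and they split into cycles at least one of which is shorter than $C$. At most one of the cycles has full length, so the shorter ones have positive total gain. This contradicts the choice of $C$.

Submatchings inherit uniqueness. By the second fact, the full exchange gives a common base, and each $I_j$ is contained in a base of each matroid. The claim follows.

**7.2.** *Examples 3 and 4.* In Example 3, order the free variables by listing a balanced separator first and then ordering the remaining parts recursively. Every edge in a cut of (6.1) meets a separator on the current branch of the recursion. These separators have total size $O(\sum_j(2/3)^{j\alpha}m^\alpha)=O(m^\alpha)$, and the degree is bounded.

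In Example 4, from any state of a subproblem without fields one can lengthen the initial segment, one variable at a time, until it is as long as that subproblem permits. The cost never increases, so the depth is zero. While $1\le Y\le n/2$, the length increases at rate $1/3$ and decreases at rate $2/3$, at every temperature. Lemma 6.2 with $\alpha=0$, $\omega=n/2+1$, $p=1/2$ and $R=1/3$ gives the stated bound.
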